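# STOCHASTIC EQUICONTINUITY AFTER HARD TRIMMING AT A RANDOM LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semiparametric procedures often discard the observations at which an estimated function $\hat f$ falls below a threshold. Smoothness of $\hat f$ does not make the resulting empirical process stochastically equicontinuous. This paper shows that the difficulty disappears if the threshold is drawn at random after $\hat f$ has been computed.

Take iid data, any uniformly bounded Donsker class of moment functions, and any $L^2$-consistent $\hat f$ that lies in a Donsker class. At a uniformly distributed threshold, the process trimmed by $\hat f$ is asymptotically equivalent to the process trimmed by the limit of $\hat f$, uniformly over the moment functions. No condition on level sets and no sample splitting is needed, and the spread of the threshold may tend slowly to zero. Under conditions on Rademacher averages, the result extends to unbounded moment functions and heterogeneous, finitely dependent arrays. The proof rests on a maximal inequality that holds in every normed space.

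For uniform data on a cube of dimension $k\ge2$ and uniformly consistent estimators of Hölder smoothness $q$, a random threshold always works if and only if $q>k/2$. Almost every fixed threshold always works if and only if $q\ge k$. The critical exponent for the spread of the threshold is also found.

*JEL Classification Number:* C14

*Keywords:* Donsker class, empirical process, kernel estimator, level set, Lovász extension, semiparametric estimator, stochastic equicontinuity, trimming.

## 1. INTRODUCTION

Andrews (1990) shows that classes of functions satisfying his entropy conditions can be combined by sums, products, maxima and minima without losing stochastic equicontinuity. Hard trimming is missing from this list. In his Section 7, the simplest trimmed kernel regression estimator is $\hat g\,1(\hat f\ge d_T)$, where $\hat f$ is a density estimator. He sets it aside, because its realizations belong to none of his classes. Instead he confines the trimming set to a countable list, or smooths the estimator after trimming it. The obstacle is real, since every closed set is a level set of a smooth function.

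Is the obstacle caused by the discontinuity of the trimming rule, or only by the fact that the level is fixed before $\hat f$ is computed? For independent and finitely dependent data, we show that it is the latter. Suppose the data are iid, $\mathcal M$ is a uniformly bounded Donsker class, and $\hat f$ lies in a Donsker class and is $L^2$-consistent for $f_0$. Let $V$ be an independent uniform variable on $[0,1]$. Then, for every level $d$ and every $\eta_T\to0$ that decreases slowly enough,

$$\sup_{m\in\mathcal M}\big|\nu_T\big(m\,1(\hat f\ge d-\eta_TV)\big)-\nu_T\big(m\,1(f_0\ge d)\big)\big|\to_p0, \tag{1.1}$$

where $\nu_T$ is the empirical process. One random number is used for the whole sample. Because (1.1) is uniform in $m$, the moment function may involve parameters that are estimated from the trimmed sample.

Earlier treatments of trimming are of three kinds. The first exploits the form of particular kernel estimators (Robinson (1988), Escanciano, Jacho-Chávez, and Lewbel (2014)). The second changes the procedure, by smoothing the indicator or splitting the sample (Klein and Spady (1993), Branson, Kennedy, Balakrishnan, and Wasserman (2023)). The third bounds the entropy of the indicators. For functions of smoothness $q$ in $k$ variables, bracketing as in Chen, Linton, and Van Keilegom (2003) needs $q>k$ and a bound on the mass near the level. Entropy bounds for smooth boundaries need $q>k-1$ and a nonvanishing gradient (Dudley (1999)). Result (1.1) needs only $q>k/2$, the condition under which the smooth functions themselves are Donsker. For $k/2<q<k$, we exhibit an estimator to which (1.1) applies although its trimming indicators lie in no Donsker class at any level in $(0,1)$.

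The closest work in probability concerns the single moment function $m=1$. In that case, the integral over levels of the absolute empirical process is a rescaled Wasserstein distance. Uniform bounds for it follow from Chu and Raginsky (2023), Boedihardjo (2024), and Bartl and Mendelson (2026). Bartl and Mendelson (2023) bound the supremum over levels, using bounded densities and a larger complexity functional. The new difficulty here is the supremum over an arbitrary Donsker class *inside* the integral over levels. Random thresholds are themselves an old device; see Dwork et al. (2015) for a use in adaptive data analysis.

Two limitations should be noted. We do not cover strong mixing or near epoch dependent data. Also, like any equicontinuity result, ours concerns the centered process. The effect of $\hat f$ on the centering must be handled in each application.

Section 2 defines the trimmed process. Section 3 states the maximal inequality, and Section 4 gives the equicontinuity results. Section 5 treats the trimmed kernel estimator. Section 6 shows that the results are sharp. Proofs are in the Appendix. Limits are taken as $T\to\infty$, and $C$ and $c$ denote positive constants that do not depend on $T$.

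## 2. THE TRIMMED EMPIRICAL PROCESS

Let $\{W_{Tt}:t\le T\}$ be a triangular array, written $W_t$ for short. Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs, independent of the data. For a real function $g$ and a class $\mathcal G$ of such functions,¹ define

$$\nu_T(g)=\frac1{\sqrt T}\sum_{t=1}^T\big(g(W_t)-Eg(W_t)\big),\qquad R_T(\mathcal G)=E\sup_{g\in\mathcal G}\Big|\frac1{\sqrt T}\sum_{t=1}^T\sigma_tg(W_t)\Big|.$$

For random $g$, $\nu_T(g)$ is the process evaluated at $g$.

Let $\mathcal M_T$ be a class of moment functions and let $f_0$ be a nonrandom function, which may depend on $T$. The error from trimming by $f$ instead of $f_0$ at level $u$ is

$$D_T(f,u)=\sup_{m\in\mathcal M_T}\big|\nu_T\big(m\,[1(f\ge u)-1(f_0\ge u)]\big)\big|.$$

To see what can go wrong, take $\mathcal M_T=\{1\}$ and continuously distributed iid data. Suppose $f_0=u$ on a ball of positive probability. An arbitrarily small smooth perturbation can push $f_0$ below $u$ everywhere in the ball except at the sample points. Then $D_T$ is of order $\sqrt T$. This perturbation, however, spoils only a short interval of levels.

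Suppose instead that the level is random, with distribution function $\Lambda$. Averaging $1(f\ge u)$ over the level gives the weight $\Lambda\circ f$, which is smooth trimming. We need more than a bound for this average. In $\int D_T(f,u)\,d\Lambda(u)$, the absolute value and the supremum over $m$ are taken before averaging, so errors at different levels cannot cancel.

## 3. A MAXIMAL INEQUALITY VIA THE LOVÁSZ EXTENSION

For a bounded set $Z\subset R^n$, let $b(Z)=E\sup_{z\in Z}\sum_t\sigma_tz_t$. This quantity is unchanged when $Z$ is translated.

**THEOREM 1:** *Let $x_1,\dots,x_n$ be elements of a normed space with $\|x_t\|\le c_t$. Let $\varphi$ be a convex 1-Lipschitz function on that space. Let $A\subset[0,1]^n$ be nonempty, and put $cA=\{(c_ta_t)_{t\le n}:a\in A\}$. Then, for a universal constant $C$,*

$$E\sup_{a\in A}\int_0^1\varphi\Big(\sum_{t:\,a_t\ge v}\sigma_tx_t\Big)dv\ \le\ E\varphi\Big(\sum_{t\le n}\sigma_tx_t\Big)+C\,b(cA).$$

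COMMENTS: 1. Take $\varphi$ to be the norm. Lévy's inequality controls all partial sums in one fixed order. Theorem 1 controls a randomly chosen partial sum in an order that is selected after the signs are seen. Both terms on the right are needed. The left side is at least the first term if $(1,\dots,1)\in A$, and it is at least $b(cA)$ if $x_t=c_t\in R$.

2. The proof replaces each trimmed-out sign by a fresh one and averages over the fresh signs. The integral then becomes the extension, in the sense of Lovász (1983), of the set function $I\mapsto E[\varphi(\sum_t\sigma_tx_t)\mid\sigma_t,\ t\in I]$. This extension is piecewise linear in $a$, and on each piece its gradient is a martingale difference sequence. Its increments therefore obey the same bounds as those of $\sum_t\sigma_tc_ta_t$, whatever the norm.

## 4. STOCHASTIC EQUICONTINUITY VIA RANDOM LEVELS

**ASSUMPTION A:** Each row of the array is $\ell$-dependent, for a fixed integer $\ell\ge0$.

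**ASSUMPTION B:** (i) $\mathcal M_T$ has an envelope $\bar M$ for which $\mu_T^2=T^{-1}\sum_tE\bar M^2(W_t)$ is bounded.

(ii) For each $\delta>0$, there are an integer $N$ and, for each $T$, a map $m\mapsto m^\circ$ of $\mathcal M_T$ into itself with at most $N$ values, such that $\limsup_TR_T(\{m-m^\circ:m\in\mathcal M_T\})\le\delta$.

**ASSUMPTION C:** (i) $\mathcal F_T$ is a nonrandom class that contains $f_0$, and $P(\hat f\in\mathcal F_T)\to1$. The level $U_T$ has a continuous distribution function $\Lambda_T$ and is independent of $(W_1,\dots,W_T,\hat f)$.

(ii) $B_T=R_T(\{\bar M(\Lambda_T\circ f-\Lambda_T\circ f_0):f\in\mathcal F_T\})\to0$.

Assumption B is the symmetrized form of total boundedness and stochastic equicontinuity of the untrimmed class. Assumption C(ii) is the symmetrized form of equicontinuity at $f_0$ of the smooth trimming weights. Neither involves an indicator. If $U_T$ has density at most $1/\eta_T$, the contraction principle (Ledoux and Talagrand (1991, Theorem 4.12)) gives

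$$B_T\le2\eta_T^{-1}R_T(\{\bar M(f-f_0):f\in\mathcal F_T\}). \tag{4.1}$$

**THEOREM 2:** *(a) Under Assumptions A–C,*

$$E\sup_{f\in\mathcal F_T}\int D_T(f,u)\,d\Lambda_T(u)\to0, \tag{4.2}$$

*and $D_T(\hat f,U_T)\to_p0$.*

*(b) Suppose the data are iid, $\bar M$ is integrable and belongs to $\mathcal M_T$, and $\sup_{f\in\mathcal F_T}|E[\bar M(\Lambda_T\circ f-\Lambda_T\circ f_0)](W_1)|\to0$. Then Assumption C(ii) is necessary for (4.2).*

**COROLLARY 1:** *Let the data be iid with law $P$. Let $\mathcal M_T=\mathcal M$ be a Donsker class with envelope $\bar M\in L^2(P)$. Suppose $\{\bar Mf:f\in\mathcal F\}$ is Donsker, $f_0\in\mathcal F$ is fixed, $P(\hat f\in\mathcal F)\to1$, and $\|\bar M(\hat f-f_0)\|_{L^2(P)}\to_p0$. Let $V$ be uniform on $[0,1]$ and independent of the data and $\hat f$ jointly.*

*Then there is a sequence $r_T\to0$ such that, for every $d\in R$ and every positive sequence $\eta_T$ with $r_T=o(\eta_T)$,*

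$$D_T(\hat f,\,d-\eta_TV)\to_p0.$$

*If also $\eta_T\to0$, then (1.1) holds.*

COMMENTS: 1. The order of the steps matters. First $\hat f$ is computed, and then the level is drawn. After that, $m$ may be chosen in any way that depends on the data and the level.

2. By (1.1), the trimmed process has the same Gaussian limit as the infeasible process that uses $f_0$ and the fixed level $d$. The randomization leaves no trace in the limit. The law of $f_0(W_t)$ is unrestricted and may have an atom at $d$.

3. A constant $\eta_T$ is always allowed. For Hölder classes, Section 6 gives the rate at which $\eta_T$ may decrease.

EXAMPLE: *Censored quantile regression with estimated selection,* as in Buchinsky and Hahn (1998). Let $Y=\max(0,X'\theta_0+e)$, with iid data, bounded $X$, and $P(e\le0\mid X)=\tau$. Let $\hat f$ estimate $f_0(x)=P(Y>0\mid X=x)$, and fix $d>1-\tau$. The coordinates of

$$m(w,\theta)=x\,(\tau-1(y\le x'\theta))$$

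form uniformly bounded Vapnik–Červonenkis classes. Hence (1.1) holds, uniformly in $\theta$, for every uniformly consistent $\hat f$ that lies in a Donsker class. With probability tending to one, every retained $x$ has $f_0(x)>1-\tau$. For such $x$ we have $x'\theta_0>0$, and so $E[m(W,\theta_0)\mid X=x]=0$. Thus the centering at $\theta_0$ vanishes.

## 5. TRIMMED KERNEL ESTIMATORS

Let $C^q$ be the Hölder space on $R^k$. Its elements have bounded derivatives of orders $0,\dots,\lceil q\rceil-1$, and the highest of these are Hölder continuous with exponent $q-\lceil q\rceil+1$.

Let $X_t\in R^k$ be a subvector of $W_t$. A kernel regression estimator has the form $\hat g=\hat h/\hat f$, where $\hat f$ estimates a density $f_0$ and $\hat h$ estimates $h_0=g_0f_0$. We consider moment functions $\psi(w)\hat g(x)$ with $\psi$ in a class $\Psi$. This product form is that of the weighted LAD and GMM examples in Andrews (1990).

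**ASSUMPTION D:** (i) $\Psi$ satisfies Assumption B with envelope $\bar\Psi$, and $T^{-1}\sum_tE\bar\Psi^2(W_t)(1+\|X_t\|)^\zeta$ is bounded for some $\zeta>k$.

(ii) For some $q>k/2$, the norms $\|g_0\|_\infty$, $\|f_0\|_{C^q}$ and $\|h_0\|_{C^q}$ are bounded.

(iii) With probability tending to one, $\hat f$ and $\hat h$ lie in a fixed ball of $C^q$ and are uniformly within $\epsilon_T$ of $f_0$ and $h_0$, where $\epsilon_T\to0$ is nonrandom.

(iv) $U_T$ is uniform on $[d_T,2d_T]$ and independent of the data and the estimators jointly, where $d_T>0$ is nonrandom and $\epsilon_T^{1-k/(2q)}=o(d_T)$.

**COROLLARY 2:** *Under Assumptions A and D,*

$$\sup_{\psi\in\Psi}\big|\nu_T\big(\psi\,\hat g\,1(\hat f\ge U_T)\big)-\nu_T\big(\psi\,g_0\,1(f_0\ge U_T)\big)\big|\to_p0.$$

*If also $T^{-1}\sum_tE\bar\Psi^2(W_t)1(f_0(X_t)<2d_T)\to0$, the second process may be replaced by $\nu_T(\psi g_0)$.*

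COMMENT: The regressors may be unbounded and $d_T$ may tend to zero. Assumption D(iii) is the kind of conclusion that Theorem II.10(a) and Lemma A–1 of Andrews (1990) provide. His Assumption NP6 already permits a random trimming level. Thus, under these conditions, the estimator he set aside can be used once its level is multiplied by one uniform draw from $[1,2]$.

## 6. SHARPNESS FOR CLASSES OF SMOOTH FUNCTIONS

In this section $k\ge2$, the data $X_t$ are iid uniform on $[0,1]^k$, and $V$ is an independent uniform variable on $[0,1]$.

**DEFINITION:** A fixed function $f_0$ and a sequence of estimators $\hat f$ form a *$q$-smooth pair with rate $\epsilon_T$* if they all lie in one ball of $C^q$ and $\|\hat f-f_0\|_\infty\le\epsilon_T$, where $\epsilon_T\to0$ is nonrandom. For such a pair, put

$$\Delta_T(u)=\nu_T\big(1(\hat f\ge u)-1(f_0\ge u)\big).$$

**THEOREM 3:** *(a) Every $q$-smooth pair satisfies $\Delta_T(V)\to_p0$ if and only if $q>k/2$.*

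*(b) Every $q$-smooth pair satisfies $\Delta_T(u)\to_p0$ for Lebesgue almost every $u$ if and only if $q\ge k$. If $q<k$, there is a pair such that, for every $u\in(0,1)$, $\Delta_T(u)$ is not bounded in probability.*

*(c) Let $q>k/2$, $0<\alpha<q/k$, and $\beta>0$. If $\beta<\alpha(1-k/(2q))$, then $\Delta_T(T^{-\beta}V)\to_p0$ for every $q$-smooth pair with rate $T^{-\alpha}$. If $\beta>\alpha(1-k/(2q))$, this fails for some such pair.*

COMMENTS: 1. Parts (a) and (b) are compatible because the bad levels move with $T$. For $k/2<q<k$ they have small measure at each large sample size, yet every level can be bad infinitely often.

2. For the pair in part (b) and any $u\in(0,1)$, no Donsker class contains $1(\hat f\ge u)$ with probability tending to one. So Theorem 2 cannot be proved by conditioning on the level and then finding such a class.

## APPENDIX

We use Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem (Talagrand (2014, Theorem 2.4.1)), in the following form. There is a universal constant $L$ such that, for every finite nonempty $Z\subset R^n$, one can assign to each $z\in Z$ points $\bar z,z^{(0)},z^{(1)},\dots$ in $R^n$ with these properties. The point $z^{(0)}$ does not depend on $z$, the point $z^{(j)}$ takes at most $2^{2^j}$ values, and

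$$\|z-\bar z\|_1\le Lb(Z),\qquad\sum_{j\ge0}2^{j/2}\|\bar z-z^{(j)}\|_2\le Lb(Z). \tag{A.1}$$

The first lemma is standard chaining. The idea of applying (A.1) to a nonlinear process in this way appears in Chu and Raginsky (2023).

**LEMMA 1:** *Let $\kappa\ge0$. Let $\{Y_z:z\in R^n\}$ be a process such that, for all $z,z'$ and all $\lambda>0$, $|Y_z-Y_{z'}|\le\|z-z'\|_1$ and*

$$P\Big(|Y_z-Y_{z'}|>\sqrt{\kappa\|z-z'\|_2}+\lambda\|z-z'\|_2\Big)\le2e^{-\lambda^2/2}.$$

*Then $E\max_{z,z'\in Z}|Y_z-Y_{z'}|\le C\big(b(Z)+\sqrt{\kappa b(Z)}\big)$ for every finite $Z$, with $C$ universal.*

PROOF: Write $b=b(Z)$ and $s_j=\|z^{(j)}-z^{(j-1)}\|_2$. By (A.1), $\sum_{j\ge1}2^{j/2}s_j\le3Lb$. In particular $s_j\le3Lb2^{-j/2}$, so $\sum_j\sqrt{\kappa s_j}\le C\sqrt{\kappa b}$.

There are at most $2^{2^{j+1}}$ pairs $(z^{(j)},z^{(j-1)})$. Let $\lambda\ge3$. Outside an event of probability at most $2\sum_{j\ge1}2^{2^{j+1}}e^{-\lambda^22^{j-1}}\le Ce^{-\lambda^2}$, we have

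$$|Y_{z^{(j)}}-Y_{z^{(j-1)}}|\le\sqrt{\kappa s_j}+\lambda2^{j/2}s_j\quad\text{for all }z\in Z,\ j\ge1.$$

Since $z^{(j)}\to\bar z$ and $|Y_z-Y_{\bar z}|\le Lb$, summing over $j$ gives $|Y_z-Y_{z^{(0)}}|\le Lb+C\sqrt{\kappa b}+3L\lambda b$ for all $z\in Z$. Integrate this tail bound. □

PROOF OF THEOREM 1: There are finitely many sign vectors, so we may assume that $A$ is finite. We may also delete the coordinates with $c_t=0$. Put $H=\varphi(\sum_t\sigma_tx_t)$, and define

$$H_I=E(H\mid\sigma_t,\ t\in I),\qquad\mathcal L(a)=\int_0^1H_{\{t:\,a_t\ge v\}}\,dv\quad\text{for }a\in[0,1]^n.$$

By Jensen's inequality, $\varphi(\sum_{t\in I}\sigma_tx_t)\le H_I$ for every $I$ and every sign vector. Also $E\mathcal L(a)=EH$ for each $a$. It therefore suffices to show that

$$E\max_{a,a'\in A}|\mathcal L(a)-\mathcal L(a')|\le Cb(cA). \tag{A.2}$$

For a permutation $\pi$, let

$$\xi^\pi_j=H_{\{\pi(1),\dots,\pi(j)\}}-H_{\{\pi(1),\dots,\pi(j-1)\}}.$$

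These are martingale differences. Changing $\sigma_t$ changes $H$ by at most $2c_t$, so $|\xi_j^\pi|\le c_{\pi(j)}$. On the closed convex set $K_\pi=\{a\in[0,1]^n:a_{\pi(1)}\ge\dots\ge a_{\pi(n)}\}$, we have $H_{\{t:a_t\ge v\}}=EH+\sum_j1(a_{\pi(j)}\ge v)\xi_j^\pi$. Hence

$$\mathcal L(a)=EH+\sum_ja_{\pi(j)}\xi_j^\pi\quad\text{for }a\in K_\pi.$$

Fix $a$ and $a'$. The segment between them splits into finitely many subsegments, the $i$-th of which lies in some $K_{\pi_i}$. Let $p_i$ be their relative lengths. Then

$$\mathcal L(a)-\mathcal L(a')=\sum_ip_i\sum_j(a-a')_{\pi_i(j)}\,\xi_j^{\pi_i},$$

where the $p_i$ and $\pi_i$ are nonrandom and $\sum_ip_i=1$. It follows that $|\mathcal L(a)-\mathcal L(a')|\le\sum_tc_t|a_t-a_t'|$. Each inner sum is a martingale with bounded differences. By the Azuma–Hoeffding bound and the convexity of the exponential,

$$E\exp\big(\lambda[\mathcal L(a)-\mathcal L(a')]\big)\le\exp\Big(\frac{\lambda^2}2\sum_tc_t^2(a_t-a_t')^2\Big)\quad\text{for all }\lambda\in R.$$

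For $z\in R^n$, let $a(z)$ have coordinates $z_t/c_t$ clipped to $[0,1]$. Then $c_t|a_t(z)-a_t(z')|\le|z_t-z_t'|$. So $Y_z=\mathcal L(a(z))$ satisfies the conditions of Lemma 1 with $\kappa=0$. Taking $Z=cA$ gives (A.2). □

**LEMMA 2:** *Let $A\subset[0,1]^n$, $a^0\in A$, and $|g_t|\le c_t$. Then, with $C$ universal,*

$$E\sup_{a\in A}\int_0^1\Big|\sum_t\sigma_tg_t[1(a_t\ge v)-1(a^0_t\ge v)]\Big|dv\le C\Big(b(cA)+\sqrt{\|c\|_2\,b(cA)}\Big).$$

PROOF: As before, assume that $A$ is finite and every $c_t>0$. Denote the integral by $J(a,a^0)$. Then

$$|J(a,a^0)-J(a',a^0)|\le J(a,a')\le\sum_tc_t|a_t-a_t'|.$$

Put $s^2=\sum_tc_t^2(a_t-a_t')^2$. Two applications of the Cauchy–Schwarz inequality give

$$EJ(a,a')\le\Big(\sum_tc_t^2|a_t-a_t'|\Big)^{1/2}\le\sqrt{\|c\|_2\,s}.$$

Changing $\sigma_t$ changes $J(a,a')$ by at most $2c_t|a_t-a_t'|$. By the bounded differences inequality, $P(J(a,a')>EJ(a,a')+\lambda s)\le e^{-\lambda^2/2}$. Apply Lemma 1 to $Y_z=J(a(z),a^0)$ with $\kappa=\|c\|_2$, and note that $J(a^0,a^0)=0$. □

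PROOF OF THEOREM 2: (a) Let $D_T^\sigma$ be defined as $D_T$ is, with $T^{-1/2}\sum_t\sigma_tg(W_t)$ in place of $\nu_T(g)$. The functional $\sup_f\int D_T\,d\Lambda_T$ is a seminorm of $\nu_T$. Split the sample into its residue classes modulo $\ell+1$, each of which consists of independent variables, and symmetrize each class. By Jensen's inequality, restoring the omitted symmetrized terms can only increase the expected seminorm. Thus

$$E\sup_f\int D_T\,d\Lambda_T\le2(\ell+1)\,E\sup_f\int D_T^\sigma\,d\Lambda_T.$$

Condition on the data and substitute $u=\Lambda_T^{-1}(v)$. This turns $1(f(W_t)\ge u)$ into $1(a_t\ge v)$, where $a_t=\Lambda_T(f(W_t))$. Let $A$ be the set of these vectors as $f$ ranges over $\mathcal F_T$, and let $c_t=T^{-1/2}\bar M(W_t)$. By translation invariance, $Eb(cA)\le B_T$. Also $E\|c\|_2\le\mu_T$.

Take the maps of Assumption B(ii). Write $m=(m-m^\circ)+m^\circ$ and $\rho_T=R_T(\{m-m^\circ\})$. For the first part, put

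$$x_t=T^{-1/2}\big((m-m^\circ)(W_t)\big)_{m\in\mathcal M_T}\in\ell^\infty(\mathcal M_T),$$

so that $\|x_t\|\le2c_t$. By Theorem 1, with $\varphi$ the norm, the terms involving $1(f\ge u)$ contribute at most $\rho_T+CB_T$ in expectation. By Jensen's inequality, those involving $1(f_0\ge u)$ contribute at most $\rho_T$. For the second part, apply Lemma 2 to each of the $N$ values of $m^\circ$. Since $E\sqrt{\|c\|_2b(cA)}\le\sqrt{\mu_TB_T}$, we obtain

$$E\sup_f\int D_T\,d\Lambda_T\le2(\ell+1)\Big[2\rho_T+CN\big(B_T+\sqrt{\mu_TB_T}\big)\Big].$$

Let $T\to\infty$ and then $\delta\to0$. This proves (4.2). Finally, by the independence of $U_T$ and Markov's inequality, for every $\gamma>0$,

$$P\big(D_T(\hat f,U_T)>\gamma\big)\le P(\hat f\notin\mathcal F_T)+\gamma^{-1}E\sup_f\int D_T\,d\Lambda_T\to0.$$

(b) For iid data, desymmetrization (van der Vaart and Wellner (1996, Lemma 2.3.6)) gives

$$R_T(\mathcal G)\le2E\sup_{g\in\mathcal G}|\nu_T(g)|+\sup_{g\in\mathcal G}|Eg(W_1)|. \tag{A.3}$$

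By Fubini's theorem, $|\nu_T(\bar M(\Lambda_T\circ f-\Lambda_T\circ f_0))|\le\int D_T(f,u)\,d\Lambda_T(u)$. Hence (4.2) and (A.3) give $B_T\to0$. □

The same symmetrization and the same decomposition of $m$ show that, for any nonrandom set $S$,

$$E\sup_{m\in\mathcal M_T}|\nu_T(m1_S)|\le2(\ell+1)\Big[\rho_T+N\Big(\frac1T\sum_tE(\bar M^21_S)(W_t)\Big)^{1/2}\Big]. \tag{A.4}$$

PROOF OF COROLLARY 1: A Donsker class is totally bounded in the variance semimetric, and its empirical process is asymptotically equicontinuous in mean (van der Vaart and Wellner (1996, Corollary 2.3.12)). Because its means are bounded, $\mathcal M$ is also totally bounded in $L^2(P)$. Take $m^\circ$ from a fine finite net. Then (A.3) gives Assumption B.

Choose $\delta_T\to0$ so that $\hat f$ lies in $\mathcal F_T=\{f\in\mathcal F:\|\bar M(f-f_0)\|_{L^2(P)}<\delta_T\}$ with probability tending to one. By equicontinuity in mean and (A.3),

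$$r_T=R_T(\{\bar M(f-f_0):f\in\mathcal F_T\})\to0.$$

The first claim follows from (4.1) and Theorem 2. For the second, condition on $V$ and apply (A.4) with $S=\{d-\eta_TV\le f_0<d\}$. This set lies in $\{d-\eta_T\le f_0<d\}$, whose indicator tends to zero pointwise. Dominated convergence completes the proof. □

PROOF OF COROLLARY 2: Let $\mathcal F_T$ and $\mathcal H_T$ consist of the functions in a large fixed ball of $C^q$ that are uniformly within $\epsilon_T$ of $f_0$ and $h_0$, respectively. On each unit cube $I$ of the integer lattice, the ball has sup-norm $s$-entropy at most $Cs^{-k/q}$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Apply Dudley's entropy bound conditionally on the data, and sum over the cubes as in van der Vaart (1996). This gives

$$R_T(\{\bar\Psi(f-f_0):f\in\mathcal F_T\})\le C\epsilon_T^{1-k/(2q)}\sum_I\Big(\frac1T\sum_tE\bar\Psi^2(W_t)1(X_t\in I)\Big)^{1/2}\le C\epsilon_T^{1-k/(2q)}. \tag{A.5}$$

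The last step uses the Cauchy–Schwarz inequality and $\zeta>k$.

Let $K\ge1+\|g_0\|_\infty$ be a constant. Let $G(h,f)$ be $h/\max(f,d_T)$ clipped to $[-K,K]$, and put $G_0=G(h_0,f_0)$. On $\{\hat f\ge d_T\}$, Assumption D(iii) gives $|\hat g-g_0|\le K\epsilon_T/d_T\to0$. So, with probability tending to one, $G(\hat h,\hat f)=\hat g$ on that set. Also $G_0=g_0$ on $\{f_0\ge d_T\}$. It therefore suffices to apply Theorem 2 to

$$\mathcal M_T=\{\psi G(h,f):\psi\in\Psi,\ h\in\mathcal H_T,\ f\in\mathcal F_T\},\qquad\bar M=K\bar\Psi,$$

and to show that $\sup_{\psi,h,f}|\nu_T(\psi(G-G_0)1(f_0\ge U_T))|\to_p0$.

Assumption C holds by (4.1) and (A.5). The map $G$ is Lipschitz in each argument with constant $K/d_T$. So the argument for (A.5) gives

$$\gamma_T=R_T(\{\bar\Psi(G-G_0)\})\le C\epsilon_T^{1-k/(2q)}/d_T\to0.$$

Let $\psi^\circ$, $N$ and $\rho_T$ refer to Assumption B for $\Psi$. Write $G=K(2a-1)$ with $a\in[0,1]$, and note that $a=\int_0^11(a\ge v)\,dv$. Theorem 1 then gives

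$$R_T(\{(\psi-\psi^\circ)G\})\le3K\rho_T+C\gamma_T.$$

The contraction principle gives $R_T(\{\psi^\circ(G-G_0)\})\le N\gamma_T$. These two bounds verify Assumption B for $\mathcal M_T$, with $(\psi G)^\circ=\psi^\circ G_0$. They also show that $R_T(\{\psi(G-G_0)\})\to0$. Multiplication by a fixed indicator does not increase $R_T$, so symmetrization conditional on $U_T$ proves the remaining requirement.

For the last claim, apply (A.4) to the class $\{\psi g_0\}$ with $S=\{f_0<U_T\}$, conditionally on $U_T$. □

PROOF OF THEOREM 3: The positive statements in (a) and (c) follow from Theorem 2 with $\mathcal M_T=\{1\}$, using (4.1) and (A.5) with $\bar\Psi=1$.

For the counterexamples, let $|S|$ denote the volume of $S\cap[0,1]^k$. We use two kinds of bumps, as in the classical lower bounds for smooth classes (Dudley (1999)).

First, fix a smooth probability density supported in the unit ball. For $\rho\le1$, rescale it to radius $\rho$ and convolve it with the indicator of the union of the balls of radius $\rho$ about the sample points. Call the result $\chi_\rho$. Then

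$$0\le\chi_\rho\le1,\qquad\chi_\rho(X_t)=1\text{ for all }t,\qquad|\{\chi_\rho>0\}|\le CT\rho^k,\qquad\|\chi_\rho\|_{C^q}\le C\rho^{-q}.$$

Second, the *core* of a cubical cell $Q$ is the concentric cube with half the side. Let $\omega_Q$ be a rescaling of a fixed smooth function with values in $[0,1]$ that equals one on the core and is supported in the interior of $Q$. For cells of side $s\le1$ with disjoint interiors, and coefficients $|y_Q|\le1$, we have $\|\sum y_Q\omega_Q\|_{C^q}\le Cs^{-q}$.

*Part (a), $q\le k/2$.* Take $f_0\in C^q$ equal to $x_1$ on the cube. Take $\rho=cT^{-1/k}$, with $c$ so small that $|\{\chi_\rho>0\}|\le1/2$. Then $\hat f=f_0+T^{-1/2}\chi_\rho$ gives a $q$-smooth pair, and

$$\Delta_T(u)=T^{-1/2}\#\{t:u-T^{-1/2}\le X_{t1}<u\}-\sqrt T\,|\{f_0<u\le\hat f\}|.$$

For each $u\in(0,1)$, the first term tends to one in probability. The subtracted term is nonnegative, and its integral over $u$ is at most $1/2$. So at $u=V$ it cannot tend to one in probability. Hence $\Delta_T(V)\not\to_p0$.

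*Part (b), $q\ge k$.* A real function on $R^k$ with Lipschitz derivatives of order $k-1$ has a null set of critical values (Bates (1993)). Fix a regular value $u$ of $f_0$. Because $q>1$, uniform convergence within a ball of $C^q$ implies uniform convergence of gradients.

By compactness and the implicit function theorem, there are $\delta>0$ and finitely many boxes covering the cube with the following property. For each $f$ in the ball with $\|f-f_0\|_\infty\le\delta$, the part of $\{f\ge u\}$ in each box is empty, or the whole box, or one side of the graph of a function of $k-1$ variables with uniformly bounded $C^q$ norm.

Such sets have $L^2$ bracketing $s$-entropy $O(s^{-2(k-1)/q})$ (van der Vaart and Wellner (1996, Corollary 2.7.3)). Since $q>k-1$, they form a Donsker class. Also $|\{f_0=u\}|=0$, so $1(\hat f\ge u)\to1(f_0\ge u)$ in $L^2$. Hence $\Delta_T(u)\to_p0$.

*Part (b), $q<k$.* We use a Cantor construction in the manner of Whitney (1935). Choose an integer $J$ with $(2J)^q<J^k=N$. Divide the unit cube into $N$ congruent cells, with labels $n(Q)=0,\dots,N-1$. These cells form generation one. Divide and label the core of each cell in the same way to obtain the next generation, and continue. Put

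$$F_j=\sum_{i=1}^jN^{-i}\sum_{Q\text{ in generation }i}n(Q)\,\omega_Q.$$

The $i$-th term has $C^q$ norm at most $CN^{1-i}(2J)^{qi}$, which is summable. So $F_j$ converges in $C^q$ to some $f_0$. On each core of generation $j$, $F_j$ is constant. These constants run through all multiples of $N^{-j}$ in $[0,1)$.

Let $j_T\to\infty$ so slowly that cores of generation $j_T$ have volume at least $1/\log T$ for large $T$. Let $u_T$ be the fractional part of $\sum_{i<T}1/i$. Choose $y_T\in[0,N^{-j_T})$ so that $\tilde f_T=F_{j_T}+y_T$ equals $u_T$ on some core $Q_T$ of generation $j_T$. Then

$$\hat f=\tilde f_T+T^{-1}\chi_\rho,\qquad\rho=T^{-1/q},$$

forms a $q$-smooth pair with $f_0$.

The harmonic series diverges, so each $u\in(0,1)$ lies in $(u_T,u_T+1/T]$ for infinitely many $T$. For such $T$, the set $\{\tilde f_T<u\le\hat f\}$ contains every sample point in $Q_T$ and has volume at most $CT^{1-k/q}$. Therefore

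$$\Delta_T(u)\ge\sqrt T\big(|Q_T|-CT^{1-k/q}\big)+\nu_T(1_{Q_T})+\nu_T\big(1(\tilde f_T\ge u)-1(f_0\ge u)\big).$$

The last two terms involve nonrandom functions and have variance at most one. So $\Delta_T(u)\to_p\infty$ along these $T$.

*Part (c), $\beta>\alpha(1-k/(2q))$.* Let $f_0(x)=\exp(-1/x_1)$ for $x_1>0$, and $f_0(x)=0$ otherwise. Put $\epsilon=T^{-\alpha}$, $\eta=T^{-\beta}$, and $U=\eta V$. Divide the cube into cells of side $s=1/\lceil T^{\alpha/q}\rceil$. The expected count in a cell is $n=Ts^k\to\infty$.

Call a cell *full* if it contains at least $n+\sqrt n$ sample points. By the central limit theorem, the probability of this is bounded away from zero. The estimator

$$\hat f=f_0+\epsilon\sum_{Q\text{ full}}\omega_Q$$

gives a $q$-smooth pair with rate $\epsilon$.

The set $S=\{f_0<U\le\hat f\}$ lies in the full cells. Given $U$ and the cell of each observation, the observations are independent and uniform in their cells. So $\Delta_T(U)=\nu_T(1_S)$ has conditional variance at most one, and conditional mean at least

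$$T^{-1/2}\sqrt n\,|S|s^{-k}=|S|s^{-k/2}. \tag{A.6}$$

Let $\Gamma$ be the union of the cores of the full cells. Put $\epsilon'=\min(\epsilon,\eta/4)$, $w=\epsilon'/(\eta\log^2T)$, and

$$Z=|\Gamma\cap\{U-\epsilon'\le f_0<U\}|\,1(U\ge\eta/2).$$

Then $Z\le|S|$. On $[\eta/4,\eta]$, the density $1/(y\log^2y)$ of $f_0(X_t)$ is of exact order $1/(\eta\log^2T)$. Hence $Z\le Cw$. The band $\{\eta/2\le f_0\le3\eta/4\}$ has width of order $1/\log^2T$, which is much larger than $s$. Integrating first over $U$ gives

$$EZ\ge\frac{\epsilon'}\eta\,E\big|\Gamma\cap\{\eta/2\le f_0\le3\eta/4\}\big|\ge cw.$$

So $|S|\ge cw/2$ with probability bounded away from zero. Finally,

$$ws^{-k/2}\ge c\min(1,T^{\beta-\alpha})\,T^{\alpha k/(2q)}/\log^2T\to\infty.$$

By (A.6) and Chebyshev's inequality, $\Delta_T(U)\not\to_p0$. □

## FOOTNOTE

¹ Each class is assumed to have a countable subclass whose pointwise sequential limits include all its members, as Hölder balls do. Estimators are assumed to be jointly measurable in the sample and their argument. Since $\Lambda_T$ is continuous, dominated convergence reduces the suprema in (4.2) to countable ones. Any other supremum that is not measurable is handled with outer expectations.
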